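\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Rate-Distortion Function of Directed Graphs with Prescribed Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge-type class consists of the directed graphs on $n$ labeled vertices that have given in- and out-degrees and lie inside a given restriction graph. Bustin and Shayevitz studied the number of graphs needed to approximate every member of such a class when the errors are limited at each vertex. Their bounds on its logarithm can differ by order $n^2$. We determine this logarithm for every nonempty class and every distortion level, up to an error $O(n\log(\Delta+1)+n\log\log n)$, where $\Delta$ is the average degree. Neither term of the error can be removed in general. The answer is a max-min mutual information, and the maximum need not be attained by the maximum entropy random graph. When there is no restriction graph, we obtain formulas with error $O(n)$ in two cases: regular classes of degree at most $n/2$ at distortion at most $1/3$, and dense classes at distortions that are bounded away from zero and satisfy an explicit min-entropy condition.
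\end{abstract}

\section{Introduction}

The worst-case form of lossy compression is a covering problem: one looks for a short list that contains a good approximation of every possible input. For sequences of a fixed type, the type covering lemma and its converse show that the logarithm of the list size is essentially a mutual information~\cite{CK}. For a graph it is natural to demand a good approximation of the neighborhood of every vertex. The number of distortion constraints then grows with the graph, and each edge takes part in two of them.

Information-theoretic limits of lossless graph compression were obtained by Choi and Szpankowski~\cite{CS} and by Delgosha and Anantharam~\cite{DA}. Wafula et al.~\cite{WVCB} computed rate-distortion functions of inhomogeneous random graphs under a single constraint on the expected total number of errors. The problem with a constraint at each vertex is due to Bustin and Shayevitz~\cite{BS}. Building on Barvinok~\cite{Bar}, they developed a method of types in which the type of a directed graph is its degree sequence. Their main theorem bounds the rate-distortion function of a sufficiently dense type class from both sides. They left open the gap between the two bounds, and the question of whether the answer is a mutual information. We know of no later improvement of their bounds.

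This work settles both points. Let $N$ be the smallest list size for a nonempty class with average degree $\Delta$. We define a max-min mutual information $\Phi$ and prove, with no assumption on the degrees, the restriction graph or the distortion, that
\[
-n\log\big(2\pi(\Delta+1)\big)\le \log N-\Phi\le 7n\log\big(10(\Delta+1)\log(n+1)\big).
\]
Examples show that both $n\log(\Delta+1)$ and $n\log\log n$ are needed in the error. Another example shows that both leading terms in~\cite{BS} can miss $\log N$ by order $n^2$. For the two families named in the abstract we also find $\log N$ up to $O(n)$.

A maximum of rate-distortion functions over a convex set of sources is familiar from Berger's source coding game~\cite{Game,PCS}. There one covers each empirical distribution separately. Here each edge has its own distribution and is observed only once, so that argument is unavailable. We instead attach a Lagrange multiplier to each of the $2n$ constraints, and use a fixed point theorem to find multipliers suited to the individual graph. The corresponding codebook can be specified at small cost.

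\subsection{Paper Structure}
We first fix notation and define $\Phi$. Section~\ref{sec:setting} states the compression problem, and Section~\ref{sec:known} collects earlier results. Section~\ref{sec:tools} develops estimates for distortion balls. The covering lemma and the main theorem are proved in Section~\ref{sec:rd}. Section~\ref{sec:refine} gives the refinements and examples, and Section~\ref{sec:summary} summarizes. The remaining proofs are in the Appendix.

\subsection{Notation}
Graphs are directed, may have loops, and have vertex set $[n]$ with $n\ge2$. We identify a graph with its adjacency matrix, and write $\oplus$ and $\wedge$ for entrywise XOR and AND. Fix a \emph{restriction graph} $\W$ with edge set $E$. Its subgraphs are the elements of $\{0,1\}^E$. We call $\W$ \emph{complete} if $E=[n]^2$.

A \emph{line} is a row or a column, and $V$ is the set of the $2n$ lines. For $x\in\mathbb R^E$, let $\partial x\in\mathbb R^V$ be the vector of line sums. For $u\in\mathbb R^V$, let $\bar u_e$ be the sum of $u$ over the two lines through $e$. Thus $\ip{u}{\partial x}=\sum_e\bar u_ex_e$. Inequalities, minima, absolute values and positive parts of vectors are taken entrywise. A scalar may stand for a constant vector.

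For $p\in[0,1]^E$, we write $\F\sim p$ for a random graph with independent edges of probabilities $p_e$, and $Q_p$ for its law. Logarithms are natural and $h$ is the binary entropy. We put $H(p)=\sum_eh(p_e)$, and $D(x\|p)$ is the divergence of $Q_x$ from $Q_p$. Let
\[
g(\lambda)=\log(1+e^{-\lambda}),\qquad \sigma(\lambda)=\frac1{1+e^{\lambda}}.
\]
We use the subadditivity of $h$, and the inequalities
\begin{equation}\label{eq:tangent}
h(x)\le\lambda x+g(\lambda)\le\lambda x+e^{-\lambda},
\end{equation}
the first of which is an equality at $x=\sigma(\lambda)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Main Definition - Information Rate of an Edge Type}
\begin{dfn}[\cite{BS}]
An \emph{edge-type} is a pair $T=(t,\W)$, where $t\in\mathbb Z_{\ge0}^V$ lists the out-degrees and the in-degrees. Its class and its polytope are
\[
\T=\{\G\in\{0,1\}^E:\partial\G=t\},\qquad \cP=\{p\in[0,1]^E:\partial p=t\}.
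\]
\end{dfn}
We always assume that $\T$ is nonempty. The average degree is $\Delta=\|t\|_1/(2n)$. The maximizer $p^*$ of $H$ on $\cP$ defines the \emph{maximum entropy random graph} of~\cite{Bar}.

\begin{dfn}\label{def:phi}
For a vector of error budgets $k\in\mathbb Z_{\ge0}^V$, let
\[
J(p,k)=\min\big\{H(p)-H(x):\ 0\le x\le\min(p,1-p),\ \partial x\le k\big\}.
\]
The \emph{information rate} of $T$ is $\Phi=\Phi(T,k)=\max_{p\in\cP}J(p,k)$.
\end{dfn}
The maximum exists because $J$ is continuous in $p$: the difference $H(p)-J(p,k)$ is the maximum of $H(\min(x,p,1-p))$ over the fixed compact set $\{x\in[0,1]^E:\partial x\le k\}$.

For a source with independent edges, mutual information is at least the sum of its edgewise values, with equality for channels that act independently on the edges. The rate-distortion function of a Bernoulli variable therefore gives
\begin{equation}\label{eq:mi}
\Phi=\max_{p\in\cP}\ \min\big\{I(\F;\hat\F):\ \F\sim p,\ \Ex\,\partial(\F\oplus\hat\F)\le k\big\}.
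\end{equation}

\section{Compression - Problem Setting}\label{sec:setting}
The local distortion of~\cite{BS} between $\G$ and $\cH$ is $1/n$ times the largest number of disagreements in a line. We allow each line its own budget. Replacing a reconstruction $\cH$ by $\cH\wedge\W$ creates no new errors, so only subgraphs of $\W$ need to be considered.

\begin{dfn}
The \emph{distortion ball} around $\G$ is
\[
B(\G)=\{\cH\in\{0,1\}^E:\partial(\G\oplus\cH)\le k\}.
\]
The \emph{covering number} $N=N(T,k)$ is the least number of balls whose union contains $\T$. Their centers need not belong to $\T$.
\end{dfn}
The combinatorial rate-distortion function of the class, as defined in~\cite{BS} and measured in nats, is
\[
R_n(d)=\frac1{n^2}\log N(T,\lfloor nd\rfloor).
\]

\section{Relevant Results from the Literature}\label{sec:known}
Write $H_s$ for the maximum of $H$ on the polytope of the edge-type $(s,\W)$. The main theorem of~\cite{BS} (Theorem~10 of the arXiv version) gives a lower and an upper bound on $\log N$, for a scalar budget $k$, with leading terms
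\begin{equation}\label{eq:BS}
H_t-\max_{0\le s\le k}H_s\qquad\text{and}\qquad\max_{0\le s\le k}\{H_{t\pm s}-H_s\}.
\end{equation}
The signs are chosen entrywise. That theorem assumes that all degrees have a common order of magnitude, at least $\sqrt{n\log n}$, which the distortion does not change. The first term in \eqref{eq:BS} is a sphere covering bound. The second is never below the lossless value $H_t$, as the choice $s=0$ shows.

Our counting estimates rest on an inequality of Gurvits. Put $\kappa(m)=m^me^{-m}/m!$, with $\kappa(0)=1$. This sequence decreases, and $\kappa(m)\ge(2\pi(m+1))^{-1/2}$ by Stirling's formula. For $s\in\mathbb Z_{\ge0}^V$, the AM--GM inequality then gives
\begin{equation}\label{eq:gamma}
\gamma(s):=\prod_{v\in V}\kappa(s_v)\ge\Big(2\pi\Big(1+\frac{\|s\|_1}{2n}\Big)\Big)^{-n}.
\end{equation}

\begin{thm}[{Gurvits~\cite{Gur}, in the form of~\cite[Theorem 2.7]{CsS}}]\label{thm:gurvits}
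Let $f$ be a polynomial with nonnegative coefficients and degree at most $b_v$ in each variable $z_v$. Suppose that $f$ is \emph{stable}, that is, $f(z)\ne0$ whenever every $z_v$ has positive imaginary part. Then for every integer vector $0\le s\le b$, the coefficient of $z^s$ in $f$ is at least
\[
\prod_v\frac{\kappa(s_v)\kappa(b_v-s_v)}{\kappa(b_v)}\cdot\inf_{z>0}\frac{f(z)}{z^s}.
\]
\end{thm}

We also use Brouwer's fixed point theorem, and the minimax theorem for a continuous concave-convex function on a product of two convex sets, one of them compact~\cite{Sion}. Covers are produced by the usual random selection argument~\cite{CK}.

\begin{lem}\label{lem:select}
If a probability distribution $\nu$ satisfies $\nu(B(\G))\ge\beta>0$ for all $\G\in\T$, then $N\le2n^2/\beta$.
\end{lem}
\begin{IEEEproof}
Draw $\lceil n^2/\beta\rceil$ independent centers from $\nu$. The expected number of uncovered graphs is at most $2^{n^2}e^{-n^2}<1$.
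\end{IEEEproof}

\section{Method of Types for Distortion Balls}\label{sec:tools}

\subsection{Probabilities of Classes and Balls}
Throughout, let $U=2\log(n+1)$. Part (a) of the first lemma is a standard consequence of Theorem~\ref{thm:gurvits}; compare~\cite[Section 3]{BLP}. Parts (b) and (c) adapt it to balls.

\begin{lem}\label{lem:lower}
Let $\rho,x\in[0,1]^E$, $s\in\mathbb Z_{\ge0}^V$ and $\Z\sim\rho$.
\begin{enumerate}
\item[(a)] If $\partial x=s$, then $\Pr(\partial\Z=s)\ge\gamma(s)e^{-D(x\|\rho)}$. In particular, taking $\rho=1/2$, at least $\gamma(s)e^{H(x)}$ subgraphs of $\W$ have line sums $s$.
\item[(b)] If $\partial x\le s$, then $\Pr(\partial\Z\le s)\ge\gamma(s)e^{-D(x\|\rho)}$.
\item[(c)] If $0<\rho\le\frac{n+1}{n+2}$, then for every $x$,
\[
\Pr(\partial\Z\le s)\ge\gamma(s)\exp\big\{-D(x\|\rho)-U\|(\partial x-s)^+\|_1-n\big\}.
\]
\end{enumerate}
\end{lem}
\begin{IEEEproof}
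See Appendix~\ref{app:lower}.
\end{IEEEproof}

The following upper bounds are needed only in Section~\ref{sec:refine}.

\begin{lem}\label{lem:upper}
Let $a,b\ge0$.
\begin{enumerate}
\item[(a)] Take a graph with at least $b$ edges in every line, and form $\Z$ by keeping each edge independently with probability $d\in(0,1/2]$. Then $\Pr(\partial\Z=s)\le(C/(1+bd))^n$ for every $s$, where $C$ is absolute.
\item[(b)] Let $\W$ be complete and let $k=nd$ be a scalar budget with $d\le\frac12-\eta$, where $\eta>0$. If $k+a\le t\le n-k-b$, then for every $\cH$,
\[
|B(\cH)\cap\T|\le e^{n^2h(d)}\Big(\frac{C_\eta}{(1+ad)(1+bd)}\Big)^n.
\]
\end{enumerate}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\subsection{Duality}
We use the Lagrangian form of the rate-distortion function~\cite{Berger}, with one multiplier per line. For scalars $p,q\in[0,1]$ and $\lambda\ge0$, let
\[
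\ell(p,q,\lambda)=-p\log\big(q+(1-q)e^{-\lambda}\big)-(1-p)\log\big(1-q+qe^{-\lambda}\big).
\]
This function is affine in $p$, convex in $q$ and nondecreasing in $\lambda$. Writing $\sigma=\sigma(\lambda)$, we have
\begin{equation}\label{eq:cross}
\ell(p,q,\lambda)=-p\log y-(1-p)\log(1-y)-g(\lambda),\qquad y=\sigma+(1-2\sigma)q.
\end{equation}
The minimum over $q$ is attained when $y$ is the point of $[\sigma,1-\sigma]$ nearest to $p$. Its value is
\begin{equation}\label{eq:smallphi}
\phi(p,\lambda)=\begin{cases}h(p)-g(\lambda),&\sigma\le p\le1-\sigma,\\ \lambda\min(p,1-p),&\text{otherwise.}\end{cases}
\end{equation}
For vectors $p,q\in[0,1]^E$ and $u\in\mathbb R_{\ge0}^V$, put
\[
L(p,q,u)=\sum_{e\in E}\ell(p_e,q_e,\bar u_e)-\ip uk.
\]

\begin{lem}\label{lem:dual}
The following statements hold.
\begin{enumerate}
\item[(a)] $J(p,k)=\sup_{u\ge0}\min_qL(p,q,u)=\sup_{u\ge0}\big\{\sum_e\phi(p_e,\bar u_e)-\ip uk\big\}$.
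\item[(b)] For every $u$ with positive entries there is a $q\in[0,1]^E$ such that $\partial q\le2t$ and $L(\G,q,u)\le\Phi$ for all $\G\in\T$.
\item[(c)] The information rate is given by an optimization in $4n$ variables:
\[
\Phi=\sup_{u\ge0}\ \inf_{a\in\mathbb R^V}\Big\{\sum_{e\in E}\log\max\Big(1,\ e^{\bar a_e},\ \frac{1+e^{\bar a_e}}{1+e^{-\bar u_e}}\Big)-\ip at-\ip uk\Big\}.
\]
\end{enumerate}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:dual}.
\end{IEEEproof}
Part (c) is a lossy counterpart of the formula $H(p^*)=\inf_a\{\sum_e\log(1+e^{\bar a_e})-\ip at\}$ of~\cite{Bar}.

\subsection{Choosing the Multipliers}
Fix a graph $\G$ and draw a reconstruction $\cH\sim q$, where $q\in(0,1)^E$. Then $\G\oplus\cH\sim\rho$, with $\rho=|\G-q|$. The \emph{tilt} of $\rho$ by $u\ge0$ is the vector $x$ given by
\[
x_e=\frac{\rho_ee^{-\bar u_e}}{1-\rho_e+\rho_ee^{-\bar u_e}}\le\rho_e.
\]
Since $\ell(\G_e,q_e,\bar u_e)=-\log(1-\rho_e+\rho_ee^{-\bar u_e})$, we have
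\begin{equation}\label{eq:tilt}
L(\G,q,u)=D(x\|\rho)+\ip{u}{\partial x-k}.
\end{equation}
The next lemma converts the last term into the penalty of Lemma~\ref{lem:lower}(c), even when $q$ depends on $u$. It is the variational inequality of Hartman and Stampacchia~\cite{HS} for a cube.

\begin{lem}\label{lem:fixed}
For every continuous $f:[0,U]^V\to\mathbb R^V$ there is a $u$ with $\ip{u}{f(u)}=U\|f(u)^+\|_1$.
\end{lem}
\begin{IEEEproof}
Map $u$ to the point of the cube nearest to $u+f(u)$, and take a fixed point. There $f_v(u)>0$ forces $u_v=U$, and $f_v(u)<0$ forces $u_v=0$.
\end{IEEEproof}

\section{Rate-Distortion}\label{sec:rd}
We start with the covering lemma. It supplies a small family of codebook distributions, one of which suits any given member of the class. The proof uses rounding with a common threshold, as in the Lov\'asz extension~\cite{Lov}, and Maurey's sampling method~\cite{Pis}.

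\begin{lem}[Covering lemma]\label{lem:cover}
Let $A=U(\Delta+1)$. There is a set $\mathcal Q\subset(0,1)^E$ with $|\mathcal Q|\le(9A^3/4)^{2n}$ such that for every $\G\in\T$,
\[
\max_{q\in\mathcal Q}Q_q(B(\G))\ge\big(2\pi(\Delta+1)\big)^{-n}e^{-\Phi-13n/2}.
\]
\end{lem}
\begin{IEEEproof}
We may assume that $k\le t$. Indeed, replacing $k$ by $\min(k,t)$ can only shrink the balls. It leaves $\Phi$ unchanged, because $x\le p$ and $p\in\cP$ imply $\partial x\le t$.

\emph{Step 1: the family.} For each $z\in\mathbb R_{>0}^V$, take a vector $q$ from Lemma~\ref{lem:dual}(b) with multiplier $z$, and put $q^z=(nq+1)/(n+2)$. Both $q^z\ge q/(1+2/n)$ and $1-q^z\ge(1-q)/(1+2/n)$ hold, so each term of $L$ grows by at most $2/n$. Hence
\begin{equation}\label{eq:qz}
\tfrac1{n+2}\le q^z\le\tfrac{n+1}{n+2},\qquad\partial q^z\le2t+1,\qquad L(\G,q^z,z)\le\Phi+2n\quad(\G\in\T).
\end{equation}
For $u\in[0,U]^V$ and $\theta\in[0,1)$, define
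\[
z_v(u,\theta)=\frac{\lfloor(t_v+1)u_v+\theta\rfloor+1}{t_v+1}>u_v.
\]
Let $K=\lceil A^2\rceil$. We take $\mathcal Q$ to be the set of all averages $\frac1K\sum_{l=1}^Kq^{z(u,\theta_l)}$, with $u\in[0,U]^V$ and $\theta_1,\dots,\theta_K\in[0,1)$.

To count these averages, sort the $\theta_l$. For each $v$, the sequence $(z_v(u,\theta_l))_l$ is then determined by $\lfloor(t_v+1)u_v\rfloor$ and by the number of indices $l$ for which adding $\theta_l$ raises this floor. By AM--GM and $A>2$,
\[
|\mathcal Q|\le\prod_v\big[(U(t_v+1)+1)(K+1)\big]\le\big((A+1)(A^2+2)\big)^{2n}\le(9A^3/4)^{2n}.
\]

\emph{Step 2: multipliers for a given graph.} Fix $\G\in\T$. Let $\rho^z=|\G-q^z|$, and let $x^z$ be its tilt by $z$. Since $x^z\le\rho^z\le\G+q^z$,
\begin{equation}\label{eq:range}
0\le\partial x^z\le3t+1.
\end{equation}
Let $\theta$ be uniform on $[0,1)$, write $z=z(u,\theta)$, and define $f(u)=\Ex\,\partial x^z-k$. The function $f$ is continuous, by \eqref{eq:range} and the bound
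\[
\Pr\big(z(u,\theta)\ne z(u',\theta)\big)\le\sum_v(t_v+1)|u_v-u'_v|.
\]
Choose $u$ by Lemma~\ref{lem:fixed}. We have $\Ex z_v=u_v+1/(t_v+1)$, so $k\le t$ gives $\Ex\ip zk\le\ip uk+2n$. Also $\ip{z}{\partial x^z}\ge\ip{u}{\partial x^z}$. Taking expectations in \eqref{eq:tilt} and using \eqref{eq:qz}, we obtain
\begin{equation}\label{eq:mean}
\Ex D(x^z\|\rho^z)+U\|f(u)^+\|_1=\Ex D(x^z\|\rho^z)+\ip{u}{f(u)}\le\Phi+4n.
\end{equation}

\emph{Step 3: sampling.} Keep this $u$ and draw $\theta_1,\dots,\theta_K$ independently. Let $\hat q,\hat\rho,\hat x$ be the averages of the resulting $q^z,\rho^z,x^z$. Then $\hat q\in\mathcal Q$, and $\hat\rho=|\G-\hat q|$ because $\G$ is binary. Joint convexity of the divergence gives $\Ex D(\hat x\|\hat\rho)\le\Ex D(x^z\|\rho^z)$.

By \eqref{eq:range}, the standard deviation of $(\partial\hat x)_v$ is at most $(3t_v+1)/(2\sqrt K)$. The expected positive part of a centered variable is at most half its standard deviation. Therefore
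\[
U\,\Ex\|(\partial\hat x-k)^+\|_1\le U\|f(u)^+\|_1+U\,\frac{6n\Delta+2n}{4\sqrt K}\le U\|f(u)^+\|_1+\frac{3n}2.
\]
By \eqref{eq:mean}, some outcome satisfies
\[
D(\hat x\|\hat\rho)+U\|(\partial\hat x-k)^+\|_1\le\Phi+\frac{11n}2.
\]
Apply Lemma~\ref{lem:lower}(c) to $\hat\rho$ and $\hat x$ with $s=k$, and bound $\gamma(k)$ by \eqref{eq:gamma} and $k\le t$.
\end{IEEEproof}

We can now prove the main result.

\begin{thm}\label{thm:main}
For every $n\ge2$, every edge-type $T$ with nonempty class and every budget vector $k\in\mathbb Z_{\ge0}^V$,
\[
\Phi-n\log\big(2\pi(\Delta+1)\big)\ \le\ \log N(T,k)\ \le\ \Phi+7n\log\big(10(\Delta+1)\log(n+1)\big).
\]
In particular, uniformly over all such $T$ and all $d\ge0$,
\[
R_n(d)=\frac{\Phi(T,\lfloor nd\rfloor)}{n^2}+O\Big(\frac{\log n}{n}\Big).
\]
\end{thm}
\begin{IEEEproof}
\emph{Achievability.} Apply Lemma~\ref{lem:select} to the uniform mixture of the laws $Q_q$, $q\in\mathcal Q$. We have $2\pi(\Delta+1)\le\pi A$ and $\log(2n^2)\le1.1n$. Lemma~\ref{lem:cover} thus gives
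\[
\log N\le\Phi+7n\log A+n\big(6.5+2\log\tfrac94+\log\pi+1.1\big)\le\Phi+7n\log(5A).
\]

\emph{Converse.} We place weights on graphs so that every ball is light and the class is heavy. The weights come from the classical dual characterization of the rate-distortion function~\cite{Berger}; see also~\cite{KV}.

Fix $p\in\cP$ and $u\ge0$. Let $\sigma_e=\sigma(\bar u_e)$, and let $y_e$ be the point of $[\sigma_e,1-\sigma_e]$ nearest to $p_e$. Define
\[
w_e(1)=(1-\sigma_e)\frac{p_e}{y_e},\qquad w_e(0)=(1-\sigma_e)\frac{1-p_e}{1-y_e},\qquad w(\G)=\prod_ew_e(\G_e).
\]
We claim that
\begin{equation}\label{eq:weights}
w_e(b)+e^{-\bar u_e}w_e(1-b)\le1\qquad(b=0,1).
\end{equation}
If $y_e=p_e$, both weights equal $1-\sigma_e$ and equality holds. If $p_e<\sigma_e$, then $w_e(1)=p_ee^{\bar u_e}$ and $w_e(0)=1-p_e$. This gives equality for $b=0$. For $b=1$, the expression $p_ee^{\bar u_e}+(1-p_e)e^{-\bar u_e}$ is nondecreasing in $p_e$ and equals $1$ at $p_e=\sigma_e$. The case $p_e>1-\sigma_e$ is symmetric.

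By \eqref{eq:weights}, every ball satisfies
\[
w(B(\cH))\le e^{\ip uk}\sum_{\G\in\{0,1\}^E}w(\G)e^{-\ip{u}{\partial(\G\oplus\cH)}}\le e^{\ip uk}.
\]
Next apply Lemma~\ref{lem:lower}(a) with $x=p$ and $\rho_e=w_e(1)/(w_e(0)+w_e(1))$. Terms with a zero coefficient being omitted, it gives
\[
w(\T)\ge\gamma(t)\exp\sum_e\Big[p_e\log\frac{w_e(1)}{p_e}+(1-p_e)\log\frac{w_e(0)}{1-p_e}\Big]=\gamma(t)\exp\sum_e\phi(p_e,\bar u_e),
\]
where the equality follows from \eqref{eq:cross}. Hence
\[
\log N\ge\log\gamma(t)+\sum_e\phi(p_e,\bar u_e)-\ip uk.
\]
Take the supremum over $u$ and $p$, and use Lemma~\ref{lem:dual}(a) and \eqref{eq:gamma}.
\end{IEEEproof}

\begin{rem}
For a fixed $\W$ there are at most $(n+1)^{2n}$ nonempty classes. The logarithm of the covering number of any union of them is therefore the largest of their information rates, up to $O(n\log n)$.
\end{rem}

\section{Refinements and Examples}\label{sec:refine}

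\subsection{Second-Order Terms}
For two families of classes, $\Phi$ has a closed form and we can identify the next term.

\begin{thm}[Regular classes]\label{thm:regular}
Let $\W$ be complete, let all in- and out-degrees equal $\Delta\le n/2$, and let $k\le\min(\Delta,n/3)$ be a scalar budget. Then $\Phi=n^2[h(\Delta/n)-h(k/n)]$, and
\[
\log N=\Phi+n\log\frac{(1+k)\big(1+k(\Delta-k)/n\big)}{1+\Delta}+O(n),
\]
with an absolute implied constant.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:regular}.
\end{IEEEproof}
For $k\ge\Delta$, the ball around the empty graph contains the regular class, so $N=1$.

\begin{thm}[Dense classes at low distortion]\label{thm:dense}
Fix $\eta\in(0,1)$. Let $\W$ be complete, and let $k=nd$ be a scalar budget with $\eta\le d\le1/2$. Suppose that
\begin{equation}\label{eq:minent}
h(d)+\eta\le-\log\max(p^*_e,1-p^*_e)\qquad\text{for all }e.
\end{equation}
Then $\Phi=H(p^*)-n^2h(d)$, and $\log N=\Phi+n\log n+O_\eta(n)$.
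\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:dense}.
\end{IEEEproof}
Here each of the $2n$ constraints costs $\frac12\log n$. This parallels the redundancy of lossy coding with a single constraint~\cite{ZYW}.

\subsection{The Maximum Entropy Random Graph Need Not Be the Worst}
Under the hypotheses of Theorem~\ref{thm:dense}, the sphere covering bound has the correct leading term and $p^*$ attains the maximum in Definition~\ref{def:phi}. Both statements can fail without \eqref{eq:minent}, even when $d\le\min(p^*,1-p^*)$.

\begin{prop}\label{prop:gap}
Let $n$ be a multiple of $10$, let $\W$ be complete, and let $k=n/10$. Give half of the vertices in- and out-degree $0.7n$, and the other half $0.3n$. Then
\[
0.199\,n^2<\Phi<0.369\,n^2.
\]
The first term of \eqref{eq:BS} equals $J(p^*,k)$ and is less than $0.185\,n^2$. The second exceeds $0.509\,n^2$.
\end{prop}
\begin{IEEEproof}
The following matrices, constant on blocks of side $n/2$, belong to $\cP$:
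\[
p^*=\begin{pmatrix}0.9&0.5\\0.5&0.1\end{pmatrix},\qquad p'=\begin{pmatrix}1&0.4\\0.4&0.2\end{pmatrix}.
\]
The first does maximize $H$, since its log-odds have the form $\bar a_e$ with $a_v=\pm\log3$. By concavity, $x=0.1$ maximizes $H(x)$ subject to $\partial x\le k$, and this $x$ is feasible for $J(p^*,k)$. So $J(p^*,k)$ and the first term of \eqref{eq:BS} both equal $\frac12(\log2-h(0.1))n^2<0.185n^2$. The second term is at least $H(p^*)=\frac12(\log2+h(0.1))n^2>0.509n^2$.

Apply Lemma~\ref{lem:dual}(a) to $p'$, with $u_v=\log5$ on the lines of degree $0.3n$ and $u_v=0$ on the others. This gives
\[
\frac{\Phi}{n^2}\ge\frac{h(0.4)-\log1.2}2+\frac{h(0.2)-\log1.04}4-\frac{\log5}{10}>0.199.
\]
Finally, \eqref{eq:cross} and \eqref{eq:tangent} give $L(p,\frac12,u)\le n^2(\log2-h(0.1))<0.369n^2$ for all $p$ and $u$.
\end{IEEEproof}

\subsection{Sharpness of the Error Term}
For $k=1$ and $1\le\Delta\le n/2$, Theorem~\ref{thm:regular} gives $\log N=\Phi-n\log(\Delta+1)+O(n)$. Thus the lower bound of Theorem~\ref{thm:main} is attained up to $O(n)$ at every such degree. The iterated logarithm in the upper bound is needed as well.

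\begin{prop}\label{prop:loglog}
For infinitely many $n$ there is an edge-type, with a non-complete restriction graph and $\Delta=1$, such that for $k=1$,
\[
\log N\ge\Phi+\tfrac n2\log\log n-4n.
\]
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:loglog}.
\end{IEEEproof}

\section{Summary}\label{sec:summary}
The rate-distortion function of every nonempty edge-type class under the local distortion is the normalized max-min mutual information \eqref{eq:mi}, up to $O(\log n/n)$. The maximum entropy random graph governs the size of a class, but Proposition~\ref{prop:gap} shows that it does not always govern the covering number.

Some questions remain. We have not optimized the constant $7$ in Theorem~\ref{thm:main}, and we do not know whether the term $n\log\log n$ is needed when $\W$ is complete. We also give no efficient algorithm for encoding, or for evaluating $\Phi$ in general.

\appendix

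\subsection{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
\begin{IEEEproof}
Suppose that $\partial x\le s$ and $D(x\|\rho)<\infty$. For each line $v$, let $S_v$ be binomial with $s_v$ trials and success probability $\alpha_v$, chosen so that its mean is $s_v-(\partial x)_v$. Take these variables independent of each other and of $\Z$. The generating function of $\partial\Z+S$ is
\[
f(z)=\prod_e\Big(1-\rho_e+\rho_e\prod_{v\ni e}z_v\Big)\prod_v(1-\alpha_v+\alpha_vz_v)^{s_v}.
\]
For $\zeta>0$, the weighted AM--GM inequality gives
\[
1-\rho_e+\rho_e\zeta\ge e^{-D(x_e\|\rho_e)}\zeta^{x_e},\qquad1-\alpha_v+\alpha_v\zeta\ge\zeta^{\alpha_v}.
\]
Hence $f(z)/z^s\ge e^{-D(x\|\rho)}$ for all $z>0$.

Let $b=\partial\W+s$. For each column $v$, replace $z_v$ by $1/z_v$ and multiply by $z_v^{b_v}$. The result is a product of nonzero affine forms with nonnegative coefficients, so it is stable. The monomial $z^s$ becomes the monomial with exponents $s_v$ on rows and $b_v-s_v$ on columns, and the corresponding infimum is unchanged. The factor of line $v$ in Theorem~\ref{thm:gurvits} is symmetric under $s_v\leftrightarrow b_v-s_v$, and is at least $\kappa(s_v)$ because $\kappa$ decreases. Therefore
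\[
\Pr(\partial\Z+S=s)\ge\gamma(s)e^{-D(x\|\rho)}.
\]
This proves (b), since $S\ge0$, and (a), where $S=0$.

For (c), visit the lines in turn and lower entries of $x$ just enough to bring the current line within its bound. We obtain $x'=x-\xi$ with $0\le\xi\le x$, $\partial x'\le s$ and $\|\xi\|_1\le\|(\partial x-s)^+\|_1$. Subadditivity of $h$, followed by \eqref{eq:tangent} with $\lambda=\log(n+1)$, gives
\[
D(x'\|\rho)-D(x\|\rho)\le\sum_e\Big[h(\xi_e)+\xi_e\log\frac{\rho_e}{1-\rho_e}\Big]\le U\|\xi\|_1+\frac{n^2}{n+1}.
\]
Now apply (b) to $x'$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}
\begin{IEEEproof}
(a) Order the lines and assign each edge to the earlier of its two lines. Let $m_v$ be the number of edges assigned to $v$. Reveal the edges line by line in this order. Given the past, $(\partial\Z)_v$ is a constant plus a binomial variable with parameters $m_v$ and $d$. Every atom of this variable is at most $C/\sqrt{1+m_vd}$, so
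\[
\Pr(\partial\Z=s)\le\prod_v\frac{C}{\sqrt{d(1+m_v)}}.
\]
We choose the order uniformly at random, as in the entropy proof of Bregman's theorem~\cite{Rad}. If line $v$ has $b_v\ge b$ edges, then $m_v$ is uniform on $\{0,\dots,b_v\}$. Hence $\Ex\log(1+m_v)\ge\log(1+b)-1$. Some order therefore gives the bound $(C/(d(1+b)))^n$. Together with the trivial bound $1$, this proves (a).

(b) We may assume that $k>0$ and that $B(\cH)$ meets $\T$. Then every line contains at least $a$ edges of $\cH$ and at least $b$ edges of its complement $\bar\cH$. Let $\Z\sim d$ and $\tau=\sqrt{d/(1-d)}$. If $\partial(\G\oplus\cH)=k-j$ with $j\in\mathbb Z_{\ge0}^V$, then $\G\oplus\cH$ has $nk-\|j\|_1/2$ edges, and so
\[
\Pr(\Z=\G\oplus\cH)=e^{-n^2h(d)}\tau^{-\|j\|_1}.
\]
It follows that
\[
|B(\cH)\cap\T|=e^{n^2h(d)}\sum_{j\ge0}\tau^{\|j\|_1}\Pr\big(\partial\Z=k-j,\ \partial(\cH\oplus\Z)=t\big).
\]
The two conditions fix the sum and the difference of $\partial(\Z\wedge\cH)$ and $\partial(\Z\wedge\bar\cH)$, and hence fix both vectors. These vectors are independent, so (a) bounds each probability by $\big(C/((1+ad)(1+bd))\big)^n$. Finally, $\sum_j\tau^{\|j\|_1}=(1-\tau)^{-2n}\le C_\eta^n$.
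\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
\begin{IEEEproof}
(a) The convex function $\lambda x-h(x)$ is minimized at $x=\sigma(\lambda)$. Comparison with \eqref{eq:smallphi} shows that
\[
\phi(p,\lambda)=\min_{0\le x\le\min(p,1-p)}\{h(p)-h(x)+\lambda x\}.
\]
Now $J(p,k)=\min_x\sup_{u\ge0}\{H(p)-H(x)+\ip{u}{\partial x-k}\}$, where $x$ ranges over the box $0\le x\le\min(p,1-p)$. Exchange the minimum and the supremum by the minimax theorem.

(b) By the minimax theorem, $L(\cdot,\cdot,u)$ has a saddle point $(p,q)$ on $\cP\times[0,1]^E$. For $\G\in\T\subset\cP$,
\[
L(\G,q,u)\le L(p,q,u)=\min_{q'}L(p,q',u)\le J(p,k)\le\Phi.
\]
Let $\sigma_e=\sigma(\bar u_e)<1/2$. By \eqref{eq:cross}, the minimizer $q_e$ is unique. If $p_e\le1/2$, it equals $(p_e-\sigma_e)^+/(1-2\sigma_e)\le p_e$. Otherwise $q_e\le1<2p_e$. Thus $\partial q\le2\partial p=2t$.

(c) The function $\phi(\cdot,\lambda)$ is concave, and its derivative is $\log\frac{1-p}p$ truncated to $[-\lambda,\lambda]$. For a scalar $a$, the value of $\max_{p\in[0,1]}\{\phi(p,\lambda)+ap\}$ is therefore $0$ if $a\le-\lambda$, is $a$ if $a\ge\lambda$, and is $\log(1+e^a)-g(\lambda)$ in between. In each case it is the largest of these three numbers. For fixed $u$, maximize the expression in (a) over $\cP$, using a multiplier $a\in\mathbb R^V$ for the constraint $\partial p=t$ and the minimax theorem. Then take the supremum over $u$.
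\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:regular}}\label{app:regular}
\begin{IEEEproof}
If $k=\Delta$, then $N=1$ and $\Phi=0$, as claimed. Assume that $k<\Delta$, and put $\Phi_0=n^2[h(\Delta/n)-h(k/n)]$.

\emph{The value of $\Phi$.} For the constant vector $p=\Delta/n$, concavity of $h$ gives $J(p,k)=\Phi_0$. For any $p\in\cP$, apply to every edge the optimal test channel of a Bernoulli$(\Delta/n)$ source at distortion $k/n$. Its error probability is affine in $p_e$, so every line has $k$ expected errors. Its mutual information is concave in $p_e$, so the total is at most $\Phi_0$. By \eqref{eq:mi}, $\Phi=\Phi_0$.

\emph{Achievability.} Let
\[
j=\Big\lfloor\frac{k(\Delta-k)}{n-2k}\Big\rfloor,\qquad m=\Delta-k+2j.
\]
Then $j\le k/2$ and $1\le m\le\Delta$. Let $\T'$ be the class of $m$-regular graphs. Lemma~\ref{lem:upper}(a), with $b=n$ and $d=m/n$, gives
\[
|\T'|\le e^{n^2h(m/n)}\big(C/(1+m)\big)^n.
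\]
Given $\G\in\T$, delete a $(k-j)$-regular subgraph and add a $j$-regular subgraph of the complement of $\G$. Distinct choices give distinct members of $B(\G)\cap\T'$.

Let $(X,Y)$ be a binary pair taking the values $(0,1)$, $(1,0)$ and $(1,1)$ with probabilities $j/n$, $(k-j)/n$ and $(m-j)/n$. We count the choices by Lemma~\ref{lem:lower}(a) with constant $x$, taking $\G$ and then its complement as the restriction graph. Inside $\G$ we may count either the deleted edges, at most $k$ per line, or the retained edges, at most $m$ per line. This gives
\[
|B(\G)\cap\T'|\ge e^{n^2H(Y|X)}\big(C(1+\min(k,m))(1+j)\big)^{-n}.
\]
By Lemma~\ref{lem:select} with the uniform distribution on $\T'$,
\[
\log N\le n^2I(X;Y)+n\log\frac{(1+\min(k,m))(1+j)}{1+m}+O(n).
\]
Since $k+m\ge\Delta$ and $k\le n/3$,
\[
\frac{1+\min(k,m)}{1+m}=\frac{1+k}{1+\max(k,m)}\le\frac{2(1+k)}{1+\Delta},\qquad j\le\frac{3k(\Delta-k)}n.
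\]
Also $n^2I(X;Y)=\Phi_0+n^2I(X\oplus Y;Y)$. The last mutual information vanishes if $k=0$. Otherwise we bound it by the $\chi^2$ divergence. The number $km-jn=k(\Delta-k)-j(n-2k)$ lies between $0$ and $\min(n,km)$, so
\[
I(X\oplus Y;Y)\le\frac{(km-jn)^2}{k(n-k)m(n-m)}\le\frac{n}{(n-k)(n-m)}\le\frac3n.
\]
This proves the upper bound.

\emph{Converse.} Lemma~\ref{lem:lower}(a) gives $|\T|\ge(2\pi(\Delta+1))^{-n}e^{n^2h(\Delta/n)}$. Divide by the bound of Lemma~\ref{lem:upper}(b), with $a=\Delta-k$, $b=n/6$ and $\eta=1/6$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:dense}}\label{app:dense}
\begin{IEEEproof}
All constants depend only on $\eta$. Put $\Phi_0=H(p^*)-n^2h(d)$ and $\lambda^*=\log\frac{1-d}d$. Define $\lambda_0$ and $\lambda_1$ by
\[
g(\lambda_0)=h(d)+\eta/2,\qquad g(\lambda_1)=h(d)+\eta/4.
\]
We have $g(\lambda^*)\le h(d)$, and $h(d)+\eta\le g(0)$ by \eqref{eq:minent}. Hence $0<\lambda_0<\lambda_1<\lambda^*$. Since $|g'|\le1/2$ on $[0,\infty)$, also $\lambda_1-\lambda_0\ge\eta/2$. Condition \eqref{eq:minent} gives $1-\sigma(\lambda_0)=e^{-g(\lambda_0)}\ge e^{\eta/2}\max(p^*_e,1-p^*_e)$, so
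\begin{equation}\label{eq:margin}
d<\sigma(\lambda_0)\le\min(p^*_e,1-p^*_e)-\eta/4\qquad\text{for all }e.
\end{equation}

\emph{The value of $\Phi$.} By \eqref{eq:margin} and concavity, $J(p^*,k)=\Phi_0$. All entries of $p^*$ lie in $(0,1)$, so the gradient of $H$ at $p^*$ is orthogonal to the kernel of $\partial$. Consequently
\begin{equation}\label{eq:flat}
\sum_e\big[-p_e\log p^*_e-(1-p_e)\log(1-p^*_e)\big]=H(p^*)\qquad(p\in\cP).
\end{equation}
Let $\psi$ be the convolution of $\lambda\mapsto\max(\lambda,\lambda_0)$ with a fixed smooth symmetric probability density on $[-\eta/2,\eta/2]$. It is nondecreasing and has bounded first and second derivatives. It satisfies $\psi(\lambda)\ge\max(\lambda,\lambda_0)$, and $\psi(\lambda)=\lambda$ for $\lambda\ge\lambda_1$. For $u\ge0$ define
\[
q_e(u)=\frac{p^*_e-\sigma(\psi(\bar u_e))}{1-2\sigma(\psi(\bar u_e))},\qquad\omega(\lambda)=g(\lambda)+d\lambda-h(d),\qquad\Omega(u)=\frac\eta4\sum_e\omega(\bar u_e).
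\]
By \eqref{eq:margin}, the denominator is at least $\eta/2$, and $\eta/4\le q_e(u)\le1-\eta/4$. By \eqref{eq:tangent}, $\omega\ge0$. Moreover,
\[
g(\psi(\lambda))+d\lambda-h(d)\ge\tfrac\eta4\,\omega(\lambda)\qquad(\lambda\ge0).
\]
For $\lambda\ge\lambda_1$ the left side equals $\omega(\lambda)$. For $\lambda<\lambda_1$ it is at least $\eta/4+d\lambda$, whereas $\omega(\lambda)\le1+d\lambda$.

Now bound $\ell(p_e,q_e(u),\bar u_e)$ by $\ell(p_e,q_e(u),\psi(\bar u_e))$, for which $y=p^*_e$ in \eqref{eq:cross}. Using \eqref{eq:flat} and $\ip uk=d\sum_e\bar u_e$, we get
\begin{equation}\label{eq:penalty}
L(p,q(u),u)\le\Phi_0-\Omega(u)\qquad(p\in\cP,\ u\ge0).
\end{equation}
Lemma~\ref{lem:dual}(a) now shows that $\Phi=\Phi_0$.

\emph{Achievability.} We may assume $n\ge4/\eta$, since smaller $n$ are absorbed in the error term. Consider the measure
\[
\nu=\sum_{z\in\Lambda}e^{-\Omega(z)}Q_{q(z)},\qquad\Lambda=\big(n^{-1/2}\mathbb Z\cap[0,U+1]\big)^V.
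\]

First, the total mass of $\nu$ is at most $e^{Cn}$. The function $\omega$ is convex, and $\omega(\lambda^*)=\omega'(\lambda^*)=0$. Since $\lambda^*\le\log(1/\eta)$, we have $\omega''\ge c$ within distance $1$ of $\lambda^*$. Hence $\omega(\lambda)\ge c\min(|\lambda-\lambda^*|,|\lambda-\lambda^*|^2)$ on $\mathbb R$, and
\begin{equation}\label{eq:onedim}
\sum_{s\in n^{-1/2}\mathbb Z}e^{-\eta n\omega(s+\alpha)/8}\le C\qquad\text{for all real }\alpha.
\end{equation}
If the row entries of $z$ have mean $\alpha$ and the column entries have mean $\alpha'$, Jensen's inequality gives
\[
\Omega(z)\ge\frac{\eta n}8\Big[\sum_{\text{rows }v}\omega(z_v+\alpha')+\sum_{\text{columns }v}\omega(z_v+\alpha)\Big].
\]
By \eqref{eq:onedim}, each pair $(\alpha,\alpha')$ contributes at most $C^{2n}$ to the mass. There are only polynomially many pairs, which proves the claim.

Second, for every $u\in[0,U]^V$ and every $\cH$,
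\begin{equation}\label{eq:dominate}
\nu(\cH)\ge e^{-Cn}e^{-\Omega(u)}Q_{q(u)}(\cH).
\end{equation}
Indeed, $F(u)=\log Q_{q(u)}(\cH)-\Omega(u)$ is a sum of $n^2$ terms, each a function of one $\bar u_e$ with bounded second derivative. Round $u$ to a random $z\in\Lambda$ with $\Ex z=u$ and $\|z-u\|_\infty\le n^{-1/2}$. Taylor's formula gives $\Ex F(z)\ge F(u)-Cn$. A single term of $\nu$ therefore yields \eqref{eq:dominate}.

Fix $\G\in\T$, and let $x(u)$ be the tilt of $|\G-q(u)|$ by $u$. Apply Lemma~\ref{lem:fixed} to $f(u)=\partial x(u)-k$. At the resulting $u$, Lemma~\ref{lem:lower}(c), \eqref{eq:gamma}, \eqref{eq:tilt} and \eqref{eq:penalty} give
\[
Q_{q(u)}(B(\G))\ge\gamma(k)e^{-L(\G,q(u),u)-n}\ge n^{-n}e^{-\Phi+\Omega(u)-Cn}.
\]
By \eqref{eq:dominate}, $\nu(B(\G))\ge n^{-n}e^{-\Phi-Cn}$. Normalize $\nu$ and apply Lemma~\ref{lem:select}.

\emph{Converse.} Lemma~\ref{lem:lower}(a) gives $|\T|\ge n^{-n}e^{H(p^*)-Cn}$. By \eqref{eq:margin}, Lemma~\ref{lem:upper}(b) applies with $a=b=\eta n/4$ and with $\eta/4$ in place of $\eta$. Since $d\ge\eta$, it gives $|B(\cH)\cap\T|\le n^{-2n}e^{n^2h(d)+Cn}$ for every $\cH$. The ratio of these two bounds is the required lower bound on $N$.
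\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:loglog}}\label{app:loglog}
\begin{IEEEproof}
Let $n=M4^M$ for an integer $M\ge1$. All columns have degree $1$. Half of the rows, called active, have degree $2$, and the others have degree $0$.

Divide the columns into $M$ levels of size $4^M$, and divide level $m$ into groups of size $4^m$, for $1\le m\le M$. Divide the active rows into $4^M/2$ blocks of size $M$. For each level $m$, distribute the blocks among its groups, $4^m/2$ blocks to a group. The graph $\W$ joins each active row to all columns of its group at every level. Put $\Sigma=4^M\log2\sum_{m=1}^Mm$.

\emph{A lower bound on $N$.} In each block choose a bijection from rows to levels. A group at level $m$ then receives $4^m/2$ rows, and we give two of its columns to each of them. The graphs so obtained form a set $S\subset\T$ with
\[
|S|=(M!)^{4^M/2}\prod_{m=1}^M\Big(\frac{(4^m)!}{2^{4^m/2}}\Big)^{4^{M-m}}.
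\]
From $r!\ge(r/e)^r$ we get $\log|S|\ge\frac n2\log M+2\Sigma-2n$.

Suppose that $\G\in S\cap B(\cH)$. An active row of $\cH$ has one, two or three edges, and a strict majority of them lie in the level which that row uses in $\G$. Thus $\cH$ determines the level of every active row. A row at level $m$ has at most $\max(4^m-1,3)\le4^m$ possible values, and each level is used by $4^M/2$ rows. Hence $\log|S\cap B(\cH)|\le\Sigma$, and
\[
\log N\ge\Sigma+\tfrac n2\log M-2n.
\]

\emph{An upper bound on $\Phi$.} Let $p\in\cP$, and let $m_e$ be the level of the edge $e$. In each active row, order the entries by level and split $p=p'+p''$, where $p'$ is the first unit of mass and $p''$ is the second. The vector $x=\min(p'',1-p)$ is feasible for $J(p,1)$. Each difference $h(p_e)-h(x_e)$ is either zero or equal to $h(p_e)-h(p''_e)\le h(p'_e)$. So $J(p,1)\le H(p')$.

Fix an active row, and choose a level $\mu$ such that $p'$ is supported on levels at most $\mu$ and $p''$ on levels at least $\mu$. Apply \eqref{eq:tangent} with $\lambda=(\mu+m_e)\log2$ to the entries with $m_e\le\mu$. With sums taken over this row,
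\[
\sum_eh(p'_e)\le\Big(\mu+\sum_ep'_em_e\Big)\log2+\sum_{m\le\mu}4^m2^{-\mu-m}\le\Big(\sum_ep_em_e\Big)\log2+2.
\]
Every column of $p$ sums to $1$, so summation over the rows gives $\Phi\le\Sigma+n$.

Therefore $\log N-\Phi\ge\frac n2\log M-3n$. Since $n\le8^M$, we have $\log M\ge\log\log n-1$, and the result follows.
\end{IEEEproof}

\subsection{Table of Notations}
\begin{center}
\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\ \hline
$E$, $V$ & edges of $\W$; the $2n$ rows and columns\\
$\partial x$, $\bar u_e$ & line sums of $x$; sum of $u$ over the two lines through $e$\\
$t$, $\Delta$, $k$ & degrees; average degree; error budgets\\
$\T$, $\cP$, $p^*$ & class; polytope; maximum entropy point\\
$B(\G)$, $N$ & distortion ball; covering number\\
$J$, $\Phi$ & rate of a product source; its maximum over $\cP$\\
$\ell$, $\phi$, $L$ & edge Lagrangian; its minimum over $q$; total Lagrangian\\
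$Q_q$, $\gamma$, $U$ & product law; the factor in \eqref{eq:gamma}; $2\log(n+1)$\\ \hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Academic Press, 1981.
\bibitem{CS} Y. Choi and W. Szpankowski, ``Compression of graphical structures: Fundamental limits, algorithms, and experiments,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, pp. 620--638, 2012.
\bibitem{DA} P. Delgosha and V. Anantharam, ``Universal lossless compression of graphical data,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{WVCB} M. W. Wafula, P. K. Vippathalla, J. Coon, and M.-A. Badiu, ``Rate-distortion function of the stochastic block model,'' arXiv:2309.14464.
\bibitem{BS} R. Bustin and O. Shayevitz, ``On lossy compression of directed graphs,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, pp. 2101--2122, 2022; arXiv:2111.13929.
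\bibitem{Bar} A. Barvinok, ``On the number of matrices and a random matrix with prescribed row and column sums and 0--1 entries,'' \emph{Adv. Math.}, vol. 224, pp. 316--339, 2010.
\bibitem{Game} T. Berger, ``The source coding game,'' \emph{IEEE Trans. Inf. Theory}, vol. 17, pp. 71--76, 1971.
\bibitem{PCS} H. Palaiyanur, C. Chang, and A. Sahai, ``The source coding game with a cheating switcher,'' arXiv:0712.2870.
\bibitem{Gur} L. Gurvits, ``Boolean matrices with prescribed row/column sums and stable homogeneous polynomials: Combinatorial and algorithmic applications,'' \emph{Inform. and Comput.}, vol. 240, pp. 42--55, 2015.
\bibitem{CsS} P. Csikv\'ari and \'A. Schweitzer, ``Short survey on stable polynomials, orientations and matchings,'' arXiv:2006.16847.
\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol. 8, pp. 171--176, 1958.
\bibitem{BLP} P. Br\"and\'en, J. Leake, and I. Pak, ``Lower bounds for contingency tables via Lorentzian polynomials,'' arXiv:2008.05907.
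\bibitem{Berger} T. Berger, \emph{Rate Distortion Theory}. Prentice-Hall, 1971.
\bibitem{HS} P. Hartman and G. Stampacchia, ``On some non-linear elliptic differential-functional equations,'' \emph{Acta Math.}, vol. 115, pp. 271--310, 1966.
\bibitem{Lov} L. Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983, pp. 235--257.
\bibitem{Pis} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{KV} V. Kostina and S. Verd\'u, ``Fixed-length lossy compression in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, pp. 3309--3338, 2012.
\bibitem{ZYW} Z. Zhang, E.-H. Yang, and V. K. Wei, ``The redundancy of source coding with a fidelity criterion, Part I: Known statistics,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, pp. 71--91, 1997.
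\bibitem{Rad} J. Radhakrishnan, ``An entropy proof of Bregman's theorem,'' \emph{J. Combin. Theory Ser. A}, vol. 77, pp. 161--164, 1997.
\end{thebibliography}

\end{document}
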